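# CAN MESSAGE-PASSING GFLOWNETS SAMPLE EVERY DISTRIBUTION OVER GRAPHS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GFlowNets that build graphs usually compute their policies by message passing, which is no stronger than the 1-dimensional Weisfeiler-Leman (1-WL) test. Such samplers are known to be universal over trees and to fail on simple targets beyond trees. The remedies proposed so far strengthen the policy with look-ahead, memory, or random features. We show that the policy does not have to be strengthened. If nodes and edges are inserted by one action and receive their attributes by a later one, then a memoryless 1-WL policy can sample *exactly* from *every* distribution over attributed graphs, for all graph sizes and alphabets. Trajectories have length linear in the size of the output, every state is a partially attributed subgraph of the output, and one explicit backward policy serves all rewards. For plain graphs on a fixed node set, it is enough to insert each edge in two steps. Finally, we show that stronger networks cannot replace the deferral of attributes. Our sampler leaves at most $n$ attributes pending on $n$ nodes. For every fixed WL order and look-ahead depth, samplers that leave $o(n)$ attributes pending have total variation error $1-2^{-\Omega(n)}$ on some target.

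## 1 INTRODUCTION

A generative flow network (GFlowNet; Bengio et al., 2021; 2023) builds an object by a sequence of actions, with the goal of returning each object with probability proportional to its reward. When the objects are graphs, actions are typically scored by a message-passing graph neural network (GNN). Such a network cannot separate graphs that the 1-WL test does not separate (Xu et al., 2019; Morris et al., 2019).

Silva et al. (2025) asked what this limit means for sampling. They proved that 1-WL GFlowNets can represent any distribution over trees. They also exhibited tree-shaped state graphs on which these models fail, and introduced look-ahead (LA) GFlowNets, which embed every child of the current state. They left open what higher-order GNNs can achieve, and whether the gain from look-ahead is available at a lower cost. Later work added memory (da Silva et al., 2026a) or random features (da Silva et al., 2026b), the latter giving approximate universality. All these approaches give the policy more information about the graph in front of it.

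However, a sampler chooses the graphs that it has to look at. It could make all its decisions in states that it can identify, and then complete the output by forced moves. The difficulty is that the marks which make a state identifiable must disappear from the output, and the policy must remove them correctly while it loses the ability to identify the state.

We show that this plan can always be carried out when inserting a node or edge and setting its attribute are separate actions. The marks are attributes that have not been set yet. They outline a depth-first search tree, from which message passing can read the entire graph. We place them so that each missing attribute is the rarest one in a group of edges that the network can locate. The final moves are then forced and can be computed by 1-WL. The resulting sampler assigns arbitrary probabilities to strongly regular graphs or Cai-Fürer-Immerman graphs, even though it cannot tell its own outputs apart.

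Table 1 lists our results. Section 3 extends the universality theorem for trees to all attributed graphs. Section 4 removes the need for node actions when there are no attributes. Section 5 shows that linearly many deferred attributes are necessary at every fixed level of the WL hierarchy. All proofs are in Appendix C.

**Table 1: Main results.**

| | |
|---|---|
| **Section 3** | |
| Message passing reads a search tree from pending attributes | Prop. 1 |
| One backward policy for all rewards | Def. 2 |
| Exact universality of 1-WL GFlowNets over attributed graphs | Thm. 1, Cor. 1 |
| **Section 4** | |
| Two-step edge insertion is universal over plain graphs | Thm. 2 |
| **Section 5** | |
| Higher order and look-ahead cannot replace deferral | Thm. 3 |

## 2 BACKGROUND

**Notations.** Fix $n\ge1$, a finite totally ordered alphabet $\Sigma$, and a symbol $\bot\notin\Sigma$. A *partial graph* is a simple graph with at most $n$ nodes in which every node and edge has an attribute in $\Sigma\cup\{\bot\}$. A node or edge with attribute $\bot$ is *pending*. Isomorphisms preserve attributes. A *state* is a partial graph up to isomorphism, and we describe actions on representatives. The set $\mathcal X$ of *terminal states* consists of the nonempty states with nothing pending. A *reward* is a function $R\colon\mathcal X\to\mathbb R_{\ge0}$ with $Z=\sum_xR(x)>0$, and the target is $\pi=R/Z$. In a rooted tree, a *leaf* is a node without children.

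**GFlowNets.** The *deferred-attribute state graph* starts at the empty graph $s_o$ and has four kinds of actions:

1. add an isolated pending node;
2. add a pending edge between two nonadjacent nodes;
3. give a pending node or edge an attribute in $\Sigma$;
4. stop, if the state is terminal.

Nothing is ever deleted or overwritten. Separate actions for insertion and for attributes are common in graph-building GFlowNets (e.g., Kim et al., 2025).

A forward policy $p_F$ chooses actions, and $p_T$ denotes the law of its output. The probability of a transition is the total probability of the actions that realize it. A backward policy $p_B$ undoes actions. Given $p_B$ and $R$, let $F(s)=\sum_xR(x)\Pr[\,p_B\text{ started at }x\text{ visits }s\,]$. Where $F(s)>0$, set
$$p_F(s,s')=\frac{F(s')\,p_B(s',s)}{F(s)},\qquad p_F(s,\text{stop})=\frac{R(s)}{F(s)},\tag{1}$$
with $R=0$ outside $\mathcal X$. Since $F(s_o)=Z$, telescoping gives the trajectory balance (TB) condition $Z\,p_F(\tau)=R(x)\,p_B(\tau\mid x)$ for every trajectory $\tau$ with output $x$. Hence $p_T=\pi$ (Malkin et al., 2022). The question is whether a GNN can represent (1).

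**1-WL policies.** Let $\chi^0(v)$ be the attribute of $v$, and let
$$\chi^{t+1}(v)=\big(\chi^t(v),\ \{\!\{(\text{attribute of }uv,\ \chi^t(u)) : u\text{ adjacent to }v\}\!\}\big).$$
The *color* of $v$ is the sequence $(\chi^t(v))_{t\ge0}$. Colors can be compared across states. The *histogram* of a state is the multiset of its colors. The *signature* of an action consists of the histogram of the state, the kind of action, the attribute it writes, and the multiset of colors of the at most two nodes it involves.

A *1-WL policy* chooses an action with probability proportional to $f(\text{signature})$, for a score function $f\ge0$. It chooses uniformly if all scores vanish. This is what a message-passing network with a graph-level readout can compute, with zero scores corresponding to logits $-\infty$. The policy has no memory, node identifiers, or random features.

## 3 UNIVERSALITY OF GNN-BASED POLICY NETWORKS

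We first describe a family of states that message passing can tell apart. We then give a backward policy that leads from any graph into this family without losing information, and from there to the empty graph.

### 3.1 READING A SEARCH TREE BY MESSAGE PASSING

To treat nodes and edges alike, let $s^+$ be the state $s$ together with an imaginary *apex* adjacent to every node. The edge from the apex to $v$ carries the attribute of $v$. All attributes of $s$ are thus attributes of edges of $s^+$.

**Definition 1 (Peeling).** The apex has *level* $0$. For $i=1,2,\dots$ we proceed as follows.

- An *$i$-block* is a connected component of what remains of $s$ after deleting the nodes of level less than $i$.
- Its *entry edges* are the edges of $s^+$ that join it to nodes of level $i-1$.
- Its *key* is $\bot$ if some entry edge is pending. Otherwise, its key is the rarest of the attributes that occur on its entry edges, with ties broken by the order of $\Sigma$.
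- The nodes of the block that lie on an entry edge carrying the key receive level $i$.

A block is *simple* if exactly one entry edge carries its key. A state is *normal* if all its blocks are simple. A state is *open* if some one-node block has a pending entry edge.

By connectivity, every block has an entry edge, so every node receives a level. In a normal state, the edges carrying the keys form a spanning tree $T(s)$ of $s^+$, rooted at the apex. Levels are depths in $T(s)$, and blocks are its subtrees. Every edge of $s^+$ joins a node to one of its ancestors. We call a rooted spanning tree with this last property a *search tree*.

**Proposition 1 (What 1-WL sees).**

*(i) The color of a node determines its level and, for every block containing it, the relative frequencies of the attributes on the entry edges. The histogram determines whether a state is open.*

*(ii) If nodes $v,v'$ of normal states have the same color, then an isomorphism between their connected components maps $v$ to $v'$. Consequently, normal states with equal histograms are isomorphic, and the color classes of a normal state are the orbits of its automorphism group.*

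Normality itself is invisible to 1-WL. Take a triangle whose six attributes are distinct. Two copies of it form a normal state, whereas the hexagon that covers it twice has the same histogram and is not normal. Openness, which is visible, will tell the policy when it may rely on part (ii).

### 3.2 ONE BACKWARD POLICY FOR ALL REWARDS

To *erase* an edge of $s^+$ is to replace its attribute by $\bot$. Ties and choices below are resolved uniformly at random.

**Definition 2 (Peeling backward policy).** At a nonempty state $s$, the policy $p_B^\star$ applies the first rule that fits.

- **(B1)** If $s$ is not normal, take the least $i$ for which some $i$-block is not simple. Choose such an $i$-block, and erase one of the entry edges carrying its key.
- **(B2)** If some edge of $T(s)$ is not pending, erase a deepest such edge.
- **(B3)** Otherwise, walk down $T(s)$ from the apex. At each step, move to a non-leaf child whose subtree induces the fewest edges of $s$. Halt at a node $a$ whose children are all leaves, choose a child $\ell$, and delete the edge $a\ell$. If $a$ is the apex, delete the isolated node $\ell$ instead.

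Each step takes polynomial time and does not depend on the reward. Our main result is that the matching forward policy is always within reach of message passing.

**Theorem 1 (Universality of 1-WL GFlowNets).** *For every $n$, every alphabet $\Sigma$, and every reward $R$, there is a 1-WL policy $p_F$ on the deferred-attribute state graph that satisfies trajectory balance with $p_B^\star$. In particular, $p_T=\pi$. An output $(V,E)$ is built in $2(\#V+\#E)$ actions before stopping, with at most $\#V$ attributes pending at any time.*

The proof rests on one property of each rule.

- Rule (B1) loses no information. It erases one of at least two copies of a rarest attribute, so that attribute becomes the unique rarest one. For instance, $(a,a,b,b)$ becomes $(\bot,a,b,b)$.
- Rule (B2) makes the state open, and it then remains normal and open until it is empty.
- Rule (B3) dismantles a smallest branch first. This keeps the branch distinguishable from its siblings, so the forward policy can put the edge back in the right place.

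Every state on the way to $x$ is a partially attributed subgraph of $x$. Theorem 1 therefore also holds under action masks that enforce constraints inherited by subgraphs, such as planarity or degree bounds, for rewards that respect those constraints.

**Corollary 1 (Finite logits).** *For every reward and every $\varepsilon>0$, some message-passing network with $2n$ layers, a graph-level readout, and a softmax output satisfies $\mathrm{TV}(p_T,\pi)\le\varepsilon$.*

**Illustration.** Let $\Sigma$ have one letter, and consider a hexagon and a pair of triangles, which have the same histogram. In each connected component, (B1) erases one node and then one edge at that node. The hexagon is left with two pending attributes and the triangles with four, so the histograms now differ. The forward policy has chosen between the two graphs by the time it reaches these states. It then fills in the edges and the nodes without further decisions. The failures in Silva et al. (2025) arise when a choice must be made at a regular graph, and our sampler is never in that position.

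## 4 UNIVERSALITY WITHOUT NODE ACTIONS

Theorem 1 uses a pending node to mark the root of each component. In the edge-addition process of Silva et al. (2025), the nodes are fixed and only edges change. We now show that a minimal change to that process already gives universality.

The *two-step state graph* starts from $n$ isolated nodes without attributes. An action inserts a pending edge, *confirms* a pending edge, or stops if no edge is pending. The terminal states are all simple graphs on $n$ nodes. The network sees whether an edge is pending or confirmed.

**Theorem 2 (Two steps per edge suffice).** *For every $n$ and every distribution $\pi$ over simple graphs on $n$ nodes, up to isomorphism, some 1-WL policy on the two-step state graph has $p_T=\pi$.*

The new obstacle is to mark a root using undirected edges only. For example, a marked Hamiltonian path looks the same from both ends. We use a search tree whose root is adjacent to none of its leaves, and leave the edges at the leaves pending. Such a tree exists except in cycles, complete graphs, and balanced complete bipartite graphs, which we handle directly.

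One can read a pending edge as an edge of which only one of the two arcs has been inserted. Theorem 2 thus also shows that ordinary *directed* edge addition, with messages passed both ways along arcs, is universal over undirected graphs.

## 5 STRONGER NETWORKS DO NOT REPLACE DEFERRAL

Could a more expressive network achieve the same with few pending attributes, or none? To pose the question, enlarge the state graph of Section 2 so that a node or edge may also be inserted together with its attribute. Samplers that never leave anything pending are then the usual one-step graph builders.

Let $\mathsf C^k$ be first-order logic with counting quantifiers and $k\ge2$ variables. A policy has *order $k$* if the probability of an action depends only on its kind, the attribute it writes, and the $\mathsf C^k$-type of the state together with the nodes involved. Every fixed level of the WL hierarchy and every fixed depth of look-ahead is covered by some $k$. In particular, LA-GFlowNets have order $4$ (Appendix B).

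**Theorem 3 (Linearly many pending attributes are necessary).** *For every $k\ge2$ there is $c>0$ with the following property. For all sufficiently large $n$ and $\#\Sigma=n$, there is a target $\pi$ such that every order-$k$ policy that never has more than $cn$ pending attributes satisfies*
$$\mathrm{TV}(p_T,\pi)\ge1-2^{-cn}.$$

The theorem makes no assumption on the backward policy, the training objective, or the size of the network. On the same target, Theorem 1 gives error zero with plain message passing and at most $n$ pending attributes. The amount of deferral in Theorem 1 is therefore optimal up to a constant factor.

## 6 CONCLUSIONS, LIMITATIONS, AND BROADER IMPACT

**Conclusions.** The 1-WL bound restricts which graphs a network can distinguish. Once attributes can be deferred, it places no restriction on which distributions a GFlowNet can sample. Without deferral, no fixed WL order or look-ahead depth is enough. For universality, the design of the state graph matters more than the strength of the network.

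**Limitations.** Our results concern representability. We report no experiments and do not show that training finds these policies. The score function for an arbitrary target may be exponentially large. Since $p_B^\star$ vanishes on many transitions, a logarithmic TB loss must be evaluated on trajectories in its support. We do not claim that the state flow $F$ is computable by a GNN, so the results do not transfer to detailed balance objectives. The network must also see $\bot$ as distinct from every final attribute, which excludes implementations that treat an unset attribute as a default value. We do not know whether deferring only edge attributes, or only node attributes, suffices for general alphabets.

**Broader impact.** Deferral at most doubles the length of a trajectory and needs one network evaluation per step, whereas look-ahead needs one per child. It may therefore be worth examining the action space of a graph generator before enlarging its network.

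## A RELATED WORKS

**GFlowNets.** The closest results are Theorems 2–4 of Silva et al. (2025). Their negative theorem assumes a tree-shaped state graph, so that the sampler has no choice of route, and it is consistent with our Theorems 1 and 2. Da Silva et al. (2026a) prove that access to the history of a trajectory strictly increases expressivity. Da Silva et al. (2026b), building on Abboud et al. (2021), obtain universal approximation by giving the network random features. Our samplers are exact, and their scores depend on the current state alone.

**Graph generation.** Zhao et al. (2024) show that equivariant networks cannot carry out arbitrary graph transformations. Wang et al. (2025) learn the order in which a masked adjacency matrix is revealed. Such models decide every pair of nodes, while our samplers never act on a non-edge of the output.

**Combinatorial tools.** That depth-first search leaves only ancestor-descendant edges is classical (Tarjan, 1972). Describing a graph by such a tree and the adjacencies to ancestors underlies DFS codes (Yan & Han, 2002) and tree-depth (Nešetřil & Ossona de Mendez, 2012). Lemma 1 is the usual double counting for graph coverings (Leighton, 1982). Lemma 5 is essentially the result of Böhme et al. (1997), and its exceptional graphs go back to Chartrand & Kronk (1968). We prove the form we need.

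## B FACTS ABOUT THE WL HIERARCHY

The color of a node determines the multiset of pairs (edge attribute, neighbor's color) around it. For graphs with at most $n$ nodes, $\chi^{2n}$ determines the color, because refinement of the disjoint union of two such graphs stabilizes within $2n$ rounds. On a finite set of graphs, a message-passing network with $t$ layers and a readout can encode $\chi^t$ and its histogram injectively (Xu et al., 2019; Morris et al., 2019).

We use the following standard facts about $\mathsf C^k$, $k\ge2$ (Cai et al., 1992; Otto, 1997).

- **(L1)** $\mathsf C^k$-equivalence is indistinguishability by $(k-1)$-dimensional WL. For each $k$, there are nonisomorphic $\mathsf C^k$-equivalent graphs.
- **(L2)** The type of a graph with at most two distinguished nodes determines the type of the graph. Equivalent graphs have equally many nodes, and equally many pairs, of each type.
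- **(L3)** Equivalence is preserved by disjoint unions.

The result of an action can be described inside the current state by reserving two variables for the nodes involved. Its 1-WL histogram is thus determined by the $\mathsf C^4$-type of the action. By (L2), so is the softmax normalizer of an LA-GFlowNet, which therefore has order $4$. Likewise, look-ahead of depth $h$ has order $2h+2$.

## C PROOFS

### C.1 PROOF OF PROPOSITION 1

**Lemma 1 (Proportions).** *In two states, keep the nodes whose colors lie in a given set, and the edges between them whose attributes lie in a given set. If connected components $C,C'$ of the resulting graphs share a color, then their numbers of nodes of each color are proportional. Colors always refer to the original states.*

*Proof.* The number $d(\alpha,\beta)$ of kept edges from a node of color $\alpha$ to nodes of color $\beta$ depends only on $\alpha$ and $\beta$. By connectivity, $C$ and $C'$ contain the same colors. Let $N_C(\alpha)$ be the number of nodes of color $\alpha$ in $C$. Counting edges gives $N_C(\alpha)d(\alpha,\beta)=N_C(\beta)d(\beta,\alpha)$. By connectivity, these equations determine $N_C$ up to a factor. The counts $N_{C'}$ satisfy the same equations. □

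*Part (i).* Suppose inductively that, for each $j<i$, the color determines whether a node has level $j$. By Lemma 1, two $i$-blocks that share a color have proportional color counts. The number of entry edges with a given attribute at a node is determined by the node's color. Hence the two blocks have proportional counts of entry attributes, and so the same key. The color therefore determines whether a node has level $i$, which completes the induction.

A state is open exactly when some node, of level $i$ say, has no neighbor of level at least $i$ and has a pending edge in $s^+$ to level $i-1$. This is a property of its color.

*Part (ii).* In a normal state, each $i$-block has exactly one node of level $i$. For $i>1$, the block lies in an $(i-1)$-block, and all its entry edges come from the unique node of level $i-1$ in that block. The key edges therefore form a tree whose subtrees are the blocks. If $uv$ is an edge and $u$ has level $i$, at most that of $v$, then both ends lie in one $i$-block. So $u$ is an ancestor of $v$. This proves the description of $T(s)$ in Section 3.1.

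It follows that the parent of a node of level $i$ is its only neighbor of level $i-1$, and that its children are its neighbors of level $i+1$. By part (i), the color of a node determines

- the color of its parent, unless the parent is the apex;
- the multiset of colors of its children;
- for each $j<i$, the presence and attribute of the edge to its ancestor of level $j$.

If $v$ and $v'$ have the same color, their ancestors thus have the same colors, level by level. Match these two paths, and extend the matching downwards by pairing children of equal colors. This is a color-preserving isomorphism between the trees of the two components. By the third item, it preserves all edges and attributes.

If two normal states have the same histogram, we can repeatedly remove a pair of isomorphic components, starting with those of $v$ and $v'$. This gives an isomorphism of the states that maps $v$ to $v'$. □

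We will also use a converse, which follows by induction on the level.

**(∗)** Let $T$ be a search tree of $s^+$ rooted at the apex. Suppose that, for each node $u$, the tree edge above $u$ is the only edge, or the only pending edge, from the parent of $u$ into the subtree of $u$. Then $s$ is normal and $T(s)=T$.

### C.2 PROOF OF THEOREM 1

Call an action at $s$ *unambiguous* if every action at $s$ with the same signature is its image under an automorphism of $s$.

**Lemma 2 (Realizing transitions).** *Consider a family of states in which equal histograms imply isomorphism, with prescribed transition probabilities out of each. Suppose each transition of positive probability is realized by an unambiguous action. Then these probabilities are obtained from action probabilities that depend only on the signature.*

*Proof.* Split the probability of each transition evenly among the unambiguous actions that realize it, and give the other actions probability zero. This assignment is invariant under isomorphisms. Two actions with the same signature lie in isomorphic states. If one of them is unambiguous, an isomorphism maps it to the other. Otherwise both have probability zero. □

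Run $p_B^\star$ from a representative of $x\in\mathcal X$. The *first phase* consists of the states up to and including the first normal one, which may be $x$. The remaining states form the *second phase*. The *depth* of an edge of $s^+$ is the larger level of its ends.

**Lemma 3 (First phase).** *A first-phase state $s$ is not open. Each pending edge of $s^+$ is the only pending entry edge of some block. If $s\ne x$, then, conditionally on visiting $s$, the preceding state has the following law: choose uniformly a deepest pending edge of $s^+$, and give it the rarest attribute among the other entry edges of its block.*

*Proof.* An edge is an entry edge of at most one block. Erasing an entry edge of an $i$-block therefore changes neither the levels below $i$, nor the $i$-blocks, nor the entry edges of other $i$-blocks. So (B1) works through the levels in increasing order. When it reaches level $i$, no $i$-block has a pending entry edge. It treats the non-simple $i$-blocks in uniformly random order, and makes each simple by one erasure.

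At that time, all blocks of smaller level are simple. The entry edges of a treated block thus come from a single node. There are at least two of them, so the block has at least two nodes. Hence $s$ is not open.

The erased attribute was a rarest one on the entry edges and occurred at least twice. After the erasure it still occurs, and it is strictly the rarest. Finally, the order in which the blocks of one level are treated is independent of the edges chosen in them. Given $s$, the last erased edge is therefore uniform among the deepest pending edges. □

**Lemma 4 (Second phase).** *Every second-phase state $s$ is normal, is open or empty, and has all pending edges of $s^+$ in $T(s)$. The action at $s$ that reverses the last backward step is unambiguous.*

*Proof.* We use induction along the trajectory. By Lemma 3, the last state of the first phase has all pending edges in its tree. It is not open, so no tree edge above a leaf is pending. The next step therefore uses (B2) and erases the edge above a deepest leaf.

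*Rule (B2).* The erased edge becomes the only pending entry edge of its block. So the state stays normal, with the same tree. It becomes open at the first step of the phase and stays open at later applications of (B2).

The reverse action writes an attribute on the tree edge above some node $v$. An action with the same signature concerns an edge between consecutive levels, and hence the tree edge above a node $v'$ with the color of $v$. By Proposition 1, an automorphism maps $v$ to $v'$. It maps parent to parent, so the action is unambiguous.

*Rule (B3).* If $a$ is the apex, the state consists of isolated pending nodes, and all claims are immediate. Otherwise, let $a_1,\dots,a_j=a$ be the nodes of the walk after the apex, and let $s$ be the state after deleting $a\ell$.

Reattach the leaf $\ell$ to its deepest remaining neighbor in $s^+$. This is the apex or one of $a_1,\dots,a_{j-1}$, and the result is a search tree of $s^+$. For $u\ne\ell$, the tree edge above $u$ is pending, and no edge outside the tree is pending. For $u=\ell$, the subtree is a single node. By (∗), $s$ is normal with this tree. It is open, because either $a$ still has a leaf child or $a$ is now a leaf, and the tree edge above that leaf is pending.

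It remains to consider the insertion of $a\ell$. The subtree of each $a_i$ has lost at least one induced edge, and its non-leaf siblings have lost none. Thus, if $a_i$ is not a leaf, its subtree induces strictly fewer edges than that of any non-leaf sibling. Automorphisms of $s$ preserve $T(s)$. By induction on $i$, they fix $a_1,\dots,a_{j-1}$, and they fix $a$ unless it is a leaf.

If $a$ is not a leaf, it is alone in its color class. An insertion with the same signature then joins $a$ to a node $\ell'$ with the color of $\ell$. An automorphism that maps $\ell$ to $\ell'$ maps one insertion to the other.

If $a$ is a leaf, all neighbors of $a$ and of $\ell$ are among the fixed nodes $a_1,\dots,a_{j-1}$. Color classes are orbits, so all nodes with the color of $a$ have the same attribute and the same neighbors, through edges with the same attributes. The same holds for $\ell$. Every permutation within these classes is an automorphism. Hence any two pairs with the colors of $a$ and $\ell$ are related by an automorphism, also when the two colors coincide. □

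*Proof of Theorem 1.* Define $p_F$ by (1) with $p_B=p_B^\star$. This policy satisfies TB and visits only states with $F>0$. At such a state $s$, it is the conditional law of the state that precedes $s$ on a backward trajectory started at $x\sim\pi$, with stopping corresponding to $s=x$. We give scores that realize it.

Suppose $s$ is open or empty. Then it occurs only in the second phase. Such states are normal, so equal histograms imply isomorphism. By Lemma 4, each transition of positive probability is realized by an unambiguous action. Lemma 2 provides the scores.

Suppose $s$ is neither open nor empty. Then it occurs only in the first phase. If nothing is pending, $s$ is the start of the backward trajectory, and we give score $1$ to stopping. Otherwise, we give score $1$ to each action described in Lemma 3. All other actions receive score $0$. By Lemma 3, these scores realize $p_F$. By Proposition 1(i), the signature determines whether an edge is a deepest pending edge, and which attribute is the rarest on the other entry edges of its block. So the scores depend only on the signature.

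The histogram tells the two cases apart, so they define a single score function, which we extend by zero. Each node and edge of the output is inserted once and receives an attribute once. By Lemmas 3 and 4, each node is the deeper end of at most one pending edge of $s^+$. This gives the two counts in the theorem. □

### C.3 PROOF OF COROLLARY 1

Replace the score function $f$ of Theorem 1 by $f+\eta$, with $\eta>0$. There are finitely many signatures. By Appendix B, a network with $2n$ layers encodes them injectively, and a multilayer perceptron can interpolate $\log(f+\eta)$ on these encodings. At each state visited by the exact sampler, the scores have a positive sum, so the new policy converges to the exact one as $\eta\to0$. Trajectories have bounded length, and therefore $\mathrm{TV}(p_T,\pi)\to0$. □

### C.4 PROOF OF THEOREM 2

Call a connected graph with $m\ge3$ nodes *exceptional* if it is a cycle, a complete graph, or $K_{m/2,m/2}$.

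**Lemma 5.** *A connected, non-exceptional graph with $m\ge3$ nodes has a search tree whose root has one child and is adjacent to no leaf.*

*Proof.* Suppose there is no such tree. Depth-first search from a node that is not a cut node gives a search tree whose root has one child. Among all such trees, take one with the fewest leaves.

Its root is adjacent to a leaf $\ell$. Detaching $\ell$ and placing it above the root gives another such tree. By minimality, the former parent of $\ell$ is now a leaf. It is adjacent to the new root, so the operation can be repeated. If the tree had a node with two children, the repetitions would eventually detach a child of such a node and reduce the number of leaves. So the tree is a Hamiltonian path. Moreover, every Hamiltonian path has adjacent ends, since otherwise it would be the required tree.

Number the nodes along a Hamiltonian cycle by $\mathbb Z_m$. If $ij$ is a chord, then $i+1,\dots,j,i,i-1,\dots,j+1$ is a Hamiltonian path, so $i+1$ and $j+1$ are adjacent. Thus rotation along any Hamiltonian cycle is an automorphism. In particular, $i$ and $j$ are adjacent exactly when $i-j$ lies in some set $S=-S$ containing $1$.

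If there is no chord, the graph is a cycle. If there is one and $m=4$, the graph is complete. So let $m\ge5$ and $d\in S$ with $2\le d\le m-2$. The Hamiltonian path $2,\dots,d,0,1,d+1,\dots,m-1$ shows that $3\in S$. Hence $0,3,2,1,4,\dots,m-1$ is a Hamiltonian cycle. Composing its rotation with the inverse of the original rotation gives the automorphism $(0\ 2)(1\ 3)$.

It follows that $j\in S\iff j-2\in S$ for $4\le j\le m-1$. Among $1,\dots,m-1$, the set $S$ therefore contains all odd numbers, and either all even numbers or none. In the first case the graph is complete. In the second, $m$ is even because $m-1\in S$, and the graph is $K_{m/2,m/2}$. This is a contradiction. □

**Building states.** A state of the two-step state graph is a *building state* if each connected component has one of the following types.

- **(a)** A path with one, two, or three nodes, all of whose edges are pending.
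- **(b)** A graph with a search tree $T$ whose root $r$ has one child, such that:
  - the confirmed edges form a subtree $K$ of $T$ that contains $r$ and its child, but no leaf of $T$;
  - all neighbors of $r$ lie in $K$;
  - no edge outside $T$ meets the subtree of a non-leaf node outside $K$.
- **(c)** An exceptional graph whose confirmed edges form the path obtained by removing one node $z$ from a Hamiltonian cycle.

A *tip* is a node that has exactly one confirmed edge and each of whose neighbors has at least one. Being a tip is determined by the color. In type (b), the root is the only tip, because any other node with one confirmed edge has a child outside $K$. Type (c) has confirmed edges and no tip, since both ends of the path are adjacent to $z$. By Lemma 1, the color of a node in a building state thus determines the type of its component.

We claim that nodes of equal color in building states lie in isomorphic components, and that for types (a) and (b) the isomorphism can map one node to the other.

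For (a) this is immediate. For (b), give the attribute $\bot$ to the tip and to the confirmed edges, and a fixed letter to everything else. The new colors are functions of the old ones. By (∗), the component becomes normal, with tree $T$ below the apex, and Proposition 1(ii) applies. For (c), Lemma 1 determines the fraction of nodes without confirmed edges, which is $1/m$. The size $m$ and the degree determine the exceptional graph, and all its markings of type (c) are isomorphic.

Consequently, building states with equal histograms are isomorphic, and the color classes in components of types (a) and (b) are orbits.

**Backward steps.** We show that every building state with an edge is obtained from another building state by an unambiguous action. Among the components with an edge, take one with the fewest edges.

In type (a), delete an edge at an end of the path. The reverse action joins an isolated node to a node of type (a). Isolated nodes are interchangeable and the other color class is an orbit, so the action is unambiguous.

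In type (c), delete the edge from $z$ to one end $r$ of the confirmed path. The component now has type (b), where $T$ is the Hamiltonian path from $r$ to $z$. It has strictly fewer edges than any other component with an edge, so every automorphism fixes $r$. Since $r$ is alone in its color class and the class of $z$ is an orbit, the reverse action is unambiguous.

In type (b), walk down from $r$, always moving to a non-leaf child whose subtree meets the fewest edges. Halt at a node $a$ whose children are all leaves. Then $a\ne r$. Apply the first case that fits.

1. *An edge outside $T$ meets the subtree of $a$.* Delete it. One of its ends is an ancestor of $a$. The component now has strictly fewer edges than any other with an edge, and each subtree along the walk meets strictly fewer edges than those of its non-leaf siblings. All automorphisms therefore fix the nodes of the walk. The reverse action has one fixed end and is unambiguous, as in type (c).
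2. *The node $a$ has at least two children, or $a\notin K$.* Delete the edge to one child, which becomes isolated. The reverse action is unambiguous, as in type (a).
3. *The node $a$ has one child and lies in $K$.* Make the edge above $a$ pending. If the parent of $a$ is $r$, the component becomes a pending path with three nodes, whose two edges are symmetric. Otherwise it keeps type (b), since $a$ is not adjacent to $r$. Confirming a tree edge is then unambiguous, as in the proof of Lemma 4.

In cases 1 and 2, the conditions of type (b) are clearly preserved. Fix one such step for each building state with an edge. Iterating leads to the edgeless initial state.

**Finishing.** For each terminal graph $x$, fix a building state $b(x)$ with underlying graph $x$ as follows. Components with at most two nodes get type (a), and exceptional components get type (c). Every other component gets type (b), with $T$ from Lemma 5 and $K$ consisting of all non-leaf nodes.

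Call a state *flagged* if some connected component of its confirmed edges contains a cycle or two tips. Building states are not flagged. The histogram determines whether a state is flagged. Indeed, by Lemma 1 a color determines the ratio of edges to nodes in its confirmed component. This ratio is below $1$ exactly for trees, and it then determines the size of the component and hence its number of tips.

Confirming any nonempty set of pending edges of $b(x)$ gives a flagged state. To see this, consider a component in which an edge was confirmed, and assume that no confirmed cycle arose. In types (a) and (c), the confirmed edges now form a spanning tree, and its ends are at least two tips. In type (b), the leaves of $T$ are pairwise nonadjacent and are not adjacent to $r$. Each newly confirmed edge therefore joins a different leaf to $K\setminus\{r\}$. Such a leaf and $r$ are two tips.

**The policy.** For a building state $s$, let $F(s)$ be the total probability $\pi(x)$ of those $x$ for which the backward steps from $b(x)$ visit $s$. At a building state with $F(s)>0$, do the following.

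- For each building state $s'$ whose backward step leads to $s$, move to $s'$ with probability $F(s')/F(s)$.
- If $s=b(x)$, then with the remaining probability $\pi(x)/F(s)$ confirm a uniformly random pending edge, or stop if $x$ has no edges.

The first contribution depends only on signatures, by the construction in Lemma 2. So does the second, because the histogram determines $s$. At a flagged state, confirm a uniformly random pending edge, or stop if there is none. Flagged states and building states have different histograms, so this defines a 1-WL policy.

By induction, the policy visits each building state $s$ with probability $F(s)$. It takes the second option at $b(x)$ with total probability $\pi(x)$. From then on it stays in flagged states and outputs $x$. □

### C.5 PROOF OF THEOREM 3

We find a family of graphs that is exponentially larger than the number of situations an order-$k$ policy can distinguish while building them. A random subset of this family gives the target.

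**The family.** By (L1), fix $g$ such that two nonisomorphic graphs with at most $g$ nodes are $\mathsf C^k$-equivalent. Let $Q$ be the number of graphs with at most $g$ nodes up to isomorphism, including the empty graph. They form at most $Q-1$ equivalence classes.

Let $\Sigma=\{1,\dots,n\}$ and $N=\lfloor n/g\rfloor$. Let $\mathcal Y$ consist of the nonempty disjoint unions $G_1\sqcup\dots\sqcup G_N$ in which $G_i$ has at most $g$ nodes, all nodes of $G_i$ have attribute $i$, and all edges have attribute $1$. Then $\#\mathcal Y=Q^N-1$.

Call a state *relevant* if it can be completed to a member of $\mathcal Y$ and has at most $\epsilon N$ pending attributes. It is a disjoint union of $N$ pieces, one inside each $G_i$, and at most $\epsilon N$ pieces contain something pending. Each piece has at most $B$ possible isomorphism types, where $B$ depends only on $g$. By (L3), the number of equivalence classes of relevant states is at most
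$$(Q-1)^N\sum_{j\le\epsilon N}\binom NjB^j\ \le\ \big((Q-1)\,2^{H(\epsilon)}B^{\epsilon}\big)^N\ \le\ (\theta Q)^N.$$
Here $H$ is the binary entropy, $\theta=1-1/(2Q)$, and $\epsilon\in(0,1/2)$ is a sufficiently small constant depending on $k$.

**Discretizing policies.** Consider an order-$k$ policy that never has more than $\epsilon N$ pending attributes. Every trajectory with output in $\mathcal Y$ stays in relevant states. A state has $O(n^3)$ actions. By (L2), on each class of states the policy is described by a distribution over $O(n^3)$ types of actions, followed by a uniform choice within the type.

Round each such distribution to a distribution with values in $2^{-n}\mathbb Z$, and discard trajectories that leave the relevant states. This gives a sub-probability measure $\hat p$ on $\mathcal Y$. Trajectories have $O(n^2)$ steps, so coupling step by step yields
$$\sum_{x\in\mathcal Y}|p_T(x)-\hat p(x)|=O(n^52^{-n}).\tag{2}$$
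The number of possible measures $\hat p$ is at most $\exp\big(O(n^4)(\theta Q)^N\big)$.

**A random target.** Put $\rho=\theta^{N/3}$ and $b=2/(\rho\,\#\mathcal Y)$. Include each $x\in\mathcal Y$ in a set $S$ independently with probability $\rho$. For fixed $\hat p$, the sum $\sum_{x\in S}\min\{\hat p(x),b\}$ has independent terms in $[0,b]$ and mean at most $\rho$. By Chernoff's bound, it exceeds $2\rho$ with probability at most
$$\exp\big(-\rho/(3b)\big)=\exp\big(-\rho^2\,\#\mathcal Y/6\big).$$
The quantity $\rho^2\#\mathcal Y=\theta^{2N/3}(Q^N-1)$ is exponentially larger than $n^4(\theta Q)^N$, so a union bound over all $\hat p$ applies. Also, $\#S\ge\rho\,\#\mathcal Y/2=1/b$ with probability tending to $1$. For large $n$, we can therefore fix $S$ with $\#S\ge1/b$ such that the sum is at most $2\rho$ for every $\hat p$.

Let $\pi$ be uniform on $S$. By (2), every policy under consideration satisfies
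$$1-\mathrm{TV}(p_T,\pi)=\sum_{x\in S}\min\Big\{p_T(x),\frac1{\#S}\Big\}\le2\rho+O(n^52^{-n}).$$
Choose $c>0$, depending only on $k$, so small that for large $n$ the right side is at most $2^{-cn}$ and $cn\le\epsilon N$. □
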